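\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\inn{\textup{in}}
\def\out{\textup{out}}
\newcommand{\ag}[1]{\langle #1\rangle}

\begin{document}

\title{Fair Division by Deleting Items: Proportionality Is the Only Tractable Symmetric Averaging Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair Division by Deleting Items}
\institute{}
\maketitle

\begin{abstract}
A fixed number $n$ of agents rank $m$ indivisible items strictly. We wish to delete as few items as possible so that the rest has an allocation that is fair for all additive utilities consistent with the rankings. We classify this problem for all \emph{symmetric averaging criteria}, in which an agent compares her bundle with a permutation-invariant family of weighted averages of the other bundles. Proportionality is the weakest such criterion and envy-freeness is the strongest. Our main result holds for every $n\geq 3$, every $0<\varepsilon<1$, and every such criterion except proportionality: it is $\mathsf{NP}$-hard to distinguish profiles in which all items can be divided without envy from profiles in which every fair allocation has fewer than $m^\varepsilon$ items. Under the Exponential Time Hypothesis, the number of items that a polynomial-time algorithm can guarantee to allocate fairly on profiles of the first kind is $\Theta(\log m)$. Proportionality admits an exact polynomial-time algorithm for every fixed $n$. Hence it is the only tractable criterion in the class, unless $\mathsf{P}=\mathsf{NP}$.
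\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $m$ indivisible items are to be divided among $n$ agents, each of whom reports only a ranking of the items. An allocation is \emph{necessarily} fair if it is fair for all additive utilities consistent with these rankings. Such an allocation often fails to exist, for example when two agents have the same favorite item. A simple remedy is to set some items aside and divide the others, and one then wants to keep as many items as possible.

For two agents this can be done efficiently~\cite{BKK,ASW16}. From three agents on, the two classical notions of fairness differ. \emph{Envy-freeness} asks that an agent's bundle be as good as the best of the other bundles, and \emph{proportionality} asks that it be as good as their average. For three agents, Dorn, de Haan and Schlotter~\cite{DHS} showed that a largest proportional allocation can be found in polynomial time, while Aziz, Schlotter and Walsh~\cite{ASW16,ASW24} showed that the problem is $\mathsf{NP}$-hard for envy-freeness.

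These results leave room for two compromises. We could insist on envy-freeness and accept an allocation that is only approximately largest. Or we could choose a criterion between the two notions, hoping to exclude some envy while keeping the problem tractable. We show that neither compromise works for the following class of criteria, even if both are made at once.

In a \emph{symmetric averaging criterion}, an agent's bundle must be at least as good as certain weighted averages of the other bundles, and all other agents are treated alike. Proportionality and envy-freeness are of this form. So is $k$-proportionality~\cite{ASSW,Cheze}, which asks for proportionality within every group of $k$ agents. For three agents, the class consists of the requirements
\[
 \text{own bundle}\ \geq\ \lambda\cdot(\text{better other bundle})+(1-\lambda)\cdot(\text{worse other bundle})
\]
with $1/2\leq\lambda\leq 1$. The case $\lambda=1/2$ is the one solved in~\cite{DHS}. We prove that for every $\lambda>1/2$, even an $m^{1-\varepsilon}$-approximation is $\mathsf{NP}$-hard.

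\subsection{Related Work}

Necessary fairness under rankings was studied by Bouveret, Endriss and Lang~\cite{BEL} and by Aziz et al.~\cite{AGMW}. The latter showed that matching techniques decide whether a complete proportional allocation exists. Brams, Kilgour and Klamler~\cite{BKK} gave the deletion algorithm for two agents. Aziz, Schlotter and Walsh~\cite{ASW16} introduced control problems for fair division. They proved that the existence of a complete envy-free allocation is $\mathsf{NP}$-complete already for three agents~\cite{ASW16,ASW24}. This is the closest predecessor of our main theorem; it concerns envy-freeness and the exact problem.

Our starting point is the paper of Dorn et al.~\cite{DHS}. Besides their algorithm for three agents, they prove $\mathsf{W}[3]$-hardness in the number of deletions and, in the journal version, inapproximability. Both of these lower bounds use an unbounded number of agents. They ask about a constant number of agents greater than three, and suggest studying other notions of fairness.

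Notions between proportionality and envy-freeness were proposed by Aziz et al.~\cite{ASSW} for indivisible items, and by Ch\`eze~\cite{Cheze} and Mehra and Psomas~\cite{MP} for cake cutting. Bredereck et al.~\cite{BKLS} study envy-free partial allocations when the utilities are given explicitly.

\subsection{Our Contribution}

In Section~\ref{sec:hard} we give one reduction that covers all symmetric averaging criteria other than proportionality. Each of them implies a weak property that we call \emph{firmness}. Theorem~\ref{thm:gap}, our main result, states that for every fixed $n\geq3$ and $0<\varepsilon<1$ it is $\mathsf{NP}$-hard to tell whether all $m$ items can be allocated without envy, or every firm allocation has fewer than $m^\varepsilon$ items. To our knowledge, the inapproximability is new even for envy-freeness, and for the criteria strictly in between even $\mathsf{NP}$-hardness is new.

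Theorem~\ref{thm:log} determines what remains possible for fixed $n\geq 3$. If a complete envy-free allocation exists, then $\log_2 m$ items can be allocated without envy in polynomial time. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm guarantees $\omega(\log m)$ items, even if its output only has to be firm.

In Section~\ref{sec:prop} we treat the remaining criterion. A largest proportional allocation can be found in polynomial time for every fixed $n$ (Theorem~\ref{thm:prop}), which covers the cases left open in~\cite{DHS}. The resulting dichotomy is Theorem~\ref{thm:dichotomy}.

\section{Preliminaries}

\noindent
{\bf Preferences and allocations.}
A \emph{profile} consists of a set $N=\{1,\dots,n\}$ of $n\geq2$ agents, a set $I$ of $m$ items, and a strict ranking $L^i$ of $I$ for each agent $i$. A \emph{prefix} of $L^i$ is the set of its first $t$ items, for some $0\leq t\leq m$.

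An \emph{allocation} is a map $\pi:S\to N$ with $S\subseteq I$. The items outside $S$ are \emph{deleted}. The \emph{size} of $\pi$ is $|S|$, and $\pi$ is \emph{complete} if $S=I$. We write $A_i=\pi^{-1}(i)$. The \emph{view} of a set $P\subseteq I$ is the vector $v(P)$ of counts $v_j(P)=|A_j\cap P|$, $j\in N$. Prefixes always refer to the original lists; deleted items simply do not count.

\medskip
\noindent
{\bf Symmetric averaging criteria.}
A \emph{symmetric averaging criterion} is a non-empty set $\Lambda$ of probability vectors with $n-1$ coordinates that is closed under permuting the coordinates. An allocation is \emph{$\Lambda$-fair} if
$u(A_i)\geq\sum_{j\neq i}\lambda_j u(A_j)$
for every agent $i$, every $\lambda\in\Lambda$ (indexed by $N\setminus\{i\}$), and every additive utility function $u$ whose item values are positive and decrease along $L^i$. Each such $u$ is a positive combination of indicator functions of prefixes, and each of these indicator functions is a limit of such utilities. Hence $\Lambda$-fairness is equivalent to
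\begin{equation}
\label{eq:fair}
 v_i(P)\geq\sum_{j\neq i}\lambda_j v_j(P)
 \quad\text{for all $i\in N$, $\lambda\in\Lambda$ and prefixes $P$ of $L^i$.}
\end{equation}
We obtain \emph{proportionality} if $\Lambda$ contains only the uniform vector, and \emph{envy-freeness} if $\Lambda$ is the set of unit vectors. The vectors that are uniform on $k-1$ coordinates give $k$-proportionality.

The class also has an axiomatic description. Consider the set of vectors of bundle values that an agent accepts, and assume that it is a non-empty, proper, closed and convex subset of $\mathbb{R}^n$. Assume further that acceptance is preserved by positive affine changes of the utility scale, by permuting the other agents, and by raising the agent's own value or lowering another one. The set is then a closed convex cone containing all constant vectors, so it is an intersection of half-spaces whose coefficients sum to zero. By monotonicity, the agent's own coefficient is positive and the others are non-positive. Thus the set is given by a symmetric averaging criterion.

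\medskip
\noindent
{\bf Firm allocations.}
The \emph{surplus} of agent $i$ on a prefix $P$ of $L^i$ is
\[
 s_i(P)=n\,v_i(P)-|S\cap P|.
\]
An allocation is proportional exactly if all surpluses are non-negative. A prefix is \emph{balanced} if all coordinates of its view are equal. We call an allocation \emph{firm} if it is proportional and, for each agent $i$, every prefix $P$ of $L^i$ with $s_i(P)=0$ is balanced. So a firm allocation excludes envy only where an agent gets exactly her proportional share.

\begin{lemma}
\label{lem:sandwich}
Let $\Lambda$ be a symmetric averaging criterion other than proportionality. Every envy-free allocation is $\Lambda$-fair, and every $\Lambda$-fair allocation is firm.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, take a non-uniform $\lambda\in\Lambda$. Averaging~(\ref{eq:fair}) over all permutations of $\lambda$ gives $s_i(P)\geq0$. If $s_i(P)=0$, then all these inequalities are equalities. For distinct $j,l\in N\setminus\{i\}$, choose a permutation of $\lambda$ with different entries at $j$ and $l$. Exchanging the two entries and subtracting the equalities gives $v_j(P)=v_l(P)$. As $s_i(P)=0$, this common value is $v_i(P)$.
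\qed
\end{proof}

\noindent
{\bf Cuts.}
A \emph{cut} is a tuple $\cC=(P_1,\dots,P_n)$ in which $P_i$ is a prefix of $L^i$. We put $\inn(\cC)=\bigcap_i P_i$ and $\out(\cC)=\bigcup_i P_i$. The \emph{boundary} of $\cC$ is $\delta(\cC)=\out(\cC)\setminus\inn(\cC)$. We write $\cC\leq\cC'$ if $P_i\subseteq P'_i$ for all $i$. For three agents, cuts and their boundaries are the basic objects of~\cite{DHS}, where a cut is called a prefix of the profile.

\section{Criteria Stronger Than Proportionality}
\label{sec:hard}

\begin{theorem}
\label{thm:gap}
Fix $n\geq3$ and $0<\varepsilon<1$. Given a profile with $n$ agents and $m$ items, it is $\mathsf{NP}$-hard to distinguish the following two cases:
\begin{itemize}
\item[(i)] there is a complete envy-free allocation;
\item[(ii)] every firm allocation has size less than $m^\varepsilon$.
\end{itemize}
\end{theorem}

The theorem applies to any notion of fairness that follows from envy-freeness and implies firmness. For example, the agents may use different symmetric averaging criteria, provided that none of them uses proportionality. They may also compare their bundle with the power mean of the other bundles, for any exponent greater than~$1$.

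The difficulty is that an allocation may delete any gadget that is in its way. We therefore place almost all items in a block that all agents rank identically. To use more than a few items of this block, an allocation must give one particular item to agent~2, although agent~1 ranks it much higher. This starts a chain of forced decisions that runs upwards through the lists. The chain determines the owners of enough items near the top to encode \textsc{Vertex Cover} there.

\subsection{Basic Tools: Total Surplus and Rounds}

We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{lemma}
\label{lem:cut}
Let $\pi:S\to N$ be an allocation and $\cC=(P_1,\dots,P_n)$ a cut. Let $\mu(x)$ be the number of agents $i$ with $x\in P_i$. Then
\[
 \sum_{i\in N}s_i(P_i)=\sum_{x\in S\cap\delta(\cC)}\bigl(n\,[x\in P_{\pi(x)}]-\mu(x)\bigr).
\]
\end{lemma}

\begin{proof}
Each $x\in S$ contributes $n[x\in P_{\pi(x)}]-\mu(x)$ to the left-hand side. This is zero if $\mu(x)\in\{0,n\}$.
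\qed
\end{proof}

A \emph{round} of agent $i$ is a sequence of $n$ consecutive items of $L^i$. The next lemma lets us reason from the end of a round back to its beginning.

\begin{lemma}
\label{lem:round}
Consider a firm allocation and a round of agent $i$. Let $P'$ be the prefix before the round and $P$ the prefix ending with it. Suppose that $P$ is balanced.
\begin{itemize}
\item[(a)] Agent $i$ receives no item of the round, except possibly the first.
\item[(b)] If she receives the first item, then every agent receives exactly one item of the round, and $P'$ is balanced.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $i$ receives an item $x$ of the round, and let $Q$ be the prefix before $x$. Since $s_i(P)=0$, we have
\[
 0\leq s_i(Q)\leq -n+|S\cap(P\setminus Q)|\leq 0 .
\]
Hence $x$ is the first item, all $n$ items of the round are allocated, and $s_i(P')=0$. By firmness $P'$ is balanced. So $v(P)-v(P')$ is a constant vector with sum $n$.
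\qed
\end{proof}

\subsection{The Construction}

Let $(G,k)$ be an instance of \textsc{Vertex Cover}, where $G=(V,E)$, $V\neq\emptyset$ and $0\leq k\leq|V|$. Let $M$ be a positive integer, to be chosen later. Put
\[
 h=|V|+2|E| \qquad\text{and}\qquad R=2hn+2 .
\]
For an integer $r$, let $\ag{r}$ be the agent congruent to $r$ modulo $n$. In particular, $\ag{R}=2$ and $\ag{R-1}=1$.

Every list consists of a \emph{test part}, then a \emph{chain} of rounds numbered $1,\dots,R$, and then a \emph{final part}. There is a set $Y$ of $2h$ \emph{choice items}, which appear in all test parts. Every other item has a \emph{color} in $N$, its intended owner. An item is \emph{correct} in an allocation if it is allocated to its color.

\medskip
\noindent
{\bf The chain.}
Fix a set $J\subseteq\{1,\dots,R\}$ with $R\in J$ that has exactly $h$ elements $r$ with $\ag{r}=1$, exactly $h$ with $\ag{r}=2$, and exactly $2h$ with $\ag{r}=l$ for each $l\geq3$. For $1\leq r\leq R$ we create items $p_r,q_r,x_r$ of color $\ag{r}$ and place them as follows.
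\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ccc}
 & test part & round $r$ & round $r+1$\\ \hline
agent $\ag{r-1}$ & $x_r$ & $q_r$ & $p_r$\\
every other agent & $q_r$ & $p_r$ & $x_r$
\end{tabular}
\end{center}
If $r\in J$, the three items are distinct. If $r\notin J$, then $x_r$ and $q_r$ are the same item, and the column for the test part is omitted. For $r=R$, the last column refers to the final part.

One further item $p_0=x_0$ of color $\ag{0}=n$ appears in round~1 of every agent. For $1\leq r\leq R$ and $l\in N\setminus\{\ag{r},\ag{r-1}\}$, an item $a_{r,l}$ of color $l$ appears in round $r$ of every agent. Each round of each agent now contains one item of every color. The agent ranks the item of her own color first and the others arbitrarily.

We call the colored items in an agent's test part her \emph{constants}. Each agent has $h$ constants of color~1, $h$ of color~2, and $2h$ of every other color.

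\medskip
\noindent
{\bf The final part.}
Let $g_1,\dots,g_{n-1}$ be items such that $g_l$ has color $l$. Here $g_2=x_R$, and the others are new. The \emph{block} consists of new items $b_0,\dots,b_{nM}$, where $b_t$ has color $\ag{t}$. The final part of agent $i$ is
\[
 g_i,\dots,g_{n-1},\ \underbrace{b_0,b_1,\dots,b_{nM}}_{\text{block}},\ g_1,\dots,g_{i-1},
\]
except that agent~1 has $p_R$ in place of $g_2$, as the table requires. The colors in this sequence are $\ag{i},\ag{i+1},\ag{i+2},\dots$ So it splits into $M+1$ rounds, each of which contains all colors and starts with color $i$.

\medskip
\noindent
{\bf The test part.}
For a vertex $w$ of degree $d$, number its edges $1,\dots,d$ and create choice items $y^w_0,\dots,y^w_{2d+1}$. This gives $|Y|=2h$. For each agent we partition $Y$ into a sequence of \emph{groups}, each with an integer \emph{target}.
\begin{itemize}
\item Agent~1 goes through the vertices in a fixed order. Her groups for $w$ are
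\[ \{y^w_0,y^w_1\},\ \{y^w_2,y^w_3\},\ \dots,\ \{y^w_{2d},y^w_{2d+1}\}, \]
each with target~1.
\item Agent~2 uses the same order of the vertices. Her groups for $w$ are
\[ \{y^w_1,y^w_2\},\ \dots,\ \{y^w_{2d-1},y^w_{2d}\},\ \{y^w_{2d+1},y^w_0\}, \]
each with target~1.
\item Every agent $i\geq3$ first has the group $\{y^w_0\mid w\in V\}$, with target $k$. Next, for each edge, say the $j$th edge of $w$ and the $j'$th edge of $w'$, she has the group $\{y^w_{2j},y^{w'}_{2j'}\}$, with target~1. Her last group consists of the $h$ items with odd index and has target $|V|+|E|-k$.
\end{itemize}
For every agent the targets sum to $h$.

The test part has one \emph{segment} for each group, in the given order. The segment of a group $X$ with target $\theta$ consists of $X$, of $|X|-\theta$ constants of color~1, of $\theta$ constants of color~2, and of $|X|$ constants of every other color. We distribute the agent's constants so that each is used exactly once. Within a segment, the agent ranks the constants of her own color first, then $X$, and then the remaining constants.

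The profile is now defined, and every item appears exactly once in every list. The number of items is $m=n(2h+R+M+1)$. Since $n\geq3$ and $h\geq1$, we have
\begin{equation}
\label{eq:size}
 n(2h+R+2)\leq 4n^2h \qquad\text{and}\qquad nM\leq m\leq nM+4n^2h .
\end{equation}

\noindent
{\bf Excesses.}
Call an allocation \emph{regular} if all constants are correct and every choice item goes to agent~1 or agent~2. Consider a regular allocation and the first $\ell$ groups of agent $i$. Let $H$ be the number of items in these groups. Their \emph{excess} $\Delta^i_\ell$ is the number of these items that go to agent~1, minus the sum of the $\ell$ targets. The prefix of $L^i$ ending with segment $\ell$ has the view
\begin{equation}
\label{eq:view}
 (H+\Delta^i_\ell,\ H-\Delta^i_\ell,\ H,\ \dots,\ H).
\end{equation}
Both directions of the proof use the following conditions:
\begin{equation}
\label{eq:excess}
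 \Delta^1_\ell\geq0,\qquad \Delta^2_\ell\leq0,\qquad \Delta^i_\ell=0\ \text{ for } i\geq3,\qquad\text{for all }\ell .
\end{equation}

\subsection{From a Vertex Cover to an Envy-Free Allocation}

\begin{lemma}
\label{lem:yes}
If $G$ has a vertex cover of size at most $k$, then the profile has a complete envy-free allocation.
\end{lemma}

\begin{proof}
Let $W$ be a vertex cover of size exactly $k$, and choose for every edge one endpoint in $W$. Give each colored item to its color. Give $y^w_0$ to agent~1 if $w\in W$. For $j\geq1$, give $y^w_{2j}$ to agent~1 if $w$ is the chosen endpoint of its $j$th edge. All other choice items with even index go to agent~2. Finally, allocate the items with odd index so that each group of agent~2 is split between agents~1 and~2. This allocation is complete and regular.

We check~(\ref{eq:excess}). All excesses of agent~2 are zero, and agent~1 receives exactly half of the items of each vertex. For $i\geq3$, all groups but the last meet their targets by construction. The last one does too, because agent~1 receives $h$ choice items in total. The excess of agent~1 is zero after the last group of each vertex. After her group $\{y^w_{2j},y^w_{2j+1}\}$ it equals
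\[
 [\pi(y^w_0)=1]+[\pi(y^w_{2j+1})=1]-1,
\]
since the items $y^w_1,\dots,y^w_{2j}$ are split evenly. If $w\in W$, the first term is~1. Otherwise all items of $w$ with odd index go to agent~1, so the second term is~1. Hence~(\ref{eq:excess}) holds.

It remains to show that on every prefix of her list, an agent's own count is the largest. An agent $i\geq3$ starts each segment with a balanced prefix. She first meets her own constants, which raise her count to the value $H$ in~(\ref{eq:view}), and no count exceeds $H$ within the segment.

Next consider segment $\ell$ of agent~1, where $H=2\ell$. Its first item raises her count to at least $2\ell-1$. Up to the end of the group, every other count is at most $2\ell-1$: it ends the segment at no more than $2\ell$, and a constant of its color is still to come. After the group, her count has its final value $2\ell+\Delta^1_\ell\geq2\ell$. The argument for agent~2 is symmetric.

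Every test part is balanced, because $Y$ is split evenly. The rest of each list consists of rounds that contain all colors and start with the agent's own color, so no envy arises there.
\qed
\end{proof}

\subsection{From a Large Firm Allocation to a Vertex Cover}

In Lemmas~\ref{lem:block}--\ref{lem:no}, let $\pi:S\to N$ be a firm allocation with $|S|\geq4n^2h$. There are $n(2h+R+1)-1$ items outside the block. By~(\ref{eq:size}), $\pi$ therefore allocates at least $n-1$ items of the block.

\begin{lemma}
\label{lem:block}
The item $x_R=g_2$ is correct.
\end{lemma}

\begin{proof}
Let $\cC_0$ be the cut whose prefixes end just before the block. For $1\leq t\leq n-1$, let $\cC_t$ be the cut whose prefixes end with the $t$th allocated item of the block. Each of these $n$ cuts has the boundary $\{g_1,\dots,g_{n-1}\}$, and $g_l$ lies exactly in the prefixes of agents $1,\dots,l$. (For $l=2$, recall that $x_R$ is in the test part of agent~1.) By Lemma~\ref{lem:cut}, the total surplus at each of these cuts is at most
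\[
 \sum_{l=1}^{n-1}(n-l)=\binom{n}{2},
\]
and equality requires that all $g_l$ are allocated.

Now fix an agent. From one cut to the next, her prefix gains exactly one allocated item. So her $n$ surpluses are pairwise distinct modulo $n$. They are non-negative, and hence their sum is at least $\binom n2$, with equality only if they are $0,\dots,n-1$ in some order.

Summing over all agents and all $n$ cuts, we see that equality holds in both bounds. Thus $g_2\in S$, and agent~3 has surplus zero at one of the cuts. By firmness her prefix $P$ in this cut is balanced. The prefix of agent~2 in the same cut is $P\cup\{g_2\}$, so agent~2 has surplus $n[\pi(g_2)=2]-1$. This is non-negative only if $\pi(g_2)=2$.
\qed
\end{proof}

For $0\leq r\leq R$, let $P^r_i$ be the prefix of $L^i$ that consists of the test part and the first $r$ rounds of the chain.

\begin{lemma}
\label{lem:chain}
All constants are correct, and every test part $P^0_i$ is balanced.
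\end{lemma}

\begin{proof}
We prove the following statement for $r=R,R-1,\dots,0$:
\begin{equation}
\label{eq:ind}
 \text{$p_r$ is correct, and $P^r_i$ is balanced for every agent $i$.}
\end{equation}

The boundary of the cut $(P^R_1,\dots,P^R_n)$ consists of $x_R$, which lies only in $P^R_1$, and of $p_R$, which lies in all the other prefixes. In Lemma~\ref{lem:cut}, the item $x_R$ contributes $-1$, because it goes to agent~2. The item $p_R$ contributes at most~$1$, and nothing if it is deleted. Hence $p_R\in S$ and all $n$ surpluses are zero, so all $P^R_i$ are balanced. The set $P^R_2$ arises from $P^R_1$ by replacing $x_R$ with $p_R$. As both sets are balanced, these two items have the same owner. This proves~(\ref{eq:ind}) for $r=R$.

Assume~(\ref{eq:ind}) for some $r\geq1$. The agents $\ag{r}$, $\ag{r-1}$ and $\ag{r-2}$ are distinct, since $n\geq3$. Round $r$ of agent $\ag{r}$ consists of the set
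\[
 Z=\{p_r,\,x_{r-1}\}\cup\{a_{r,l}\mid l\neq\ag{r},\ag{r-1}\}
\]
and starts with $p_r$. By Lemma~\ref{lem:round}(b), every agent receives exactly one item of $Z$. The item $a_{r,l}$ lies in round $r$ of every agent, and it comes first only for agent $l$. So it is correct by Lemma~\ref{lem:round}(a). The remaining item $x_{r-1}$ must go to the remaining agent $\ag{r-1}$. Thus all items of $Z$ are correct.

Round $r$ of agent $\ag{r-1}$ has $q_r$ in place of $p_r$. Round $r$ of agent $\ag{r-2}$ has $p_{r-1}$ in place of $x_{r-1}$. For all other agents, round $r$ consists of $Z$. In every case the first item belongs to $Z$, so Lemma~\ref{lem:round}(b) applies to every agent. It shows that all $P^{r-1}_i$ are balanced. It also shows that $q_r$ and $p_{r-1}$ are correct, as each of them lies in a round whose other $n-1$ items are correct. This proves~(\ref{eq:ind}) for $r-1$.

Along the way we have seen that $q_1,\dots,q_R$ and $x_1,\dots,x_{R-1}$ are correct. Together with $x_R$, these include all constants.
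\qed
\end{proof}

\begin{lemma}
\label{lem:no}
The graph $G$ has a vertex cover of size $k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}, a test part is balanced and contains at least $2h$ items of agent~3. Agents~1 and~2 own only $h$ of its constants each, so each of them receives at least $h$ of the $2h$ choice items. Hence $\pi$ is regular. By~(\ref{eq:view}), proportionality for agents~1 and~2 gives $\Delta^1_\ell\geq0$ and $\Delta^2_\ell\leq0$. An agent $i\geq3$ has surplus zero at the end of each segment, so firmness gives $\Delta^i_\ell=0$. Thus~(\ref{eq:excess}) holds.

Let $w$ be a vertex of degree $d$ with $\pi(y^w_0)=2$. We claim that the owners of $y^w_0,\dots,y^w_{2d}$ are $2,1,2,\dots,1,2$. For the vertices before $w$, the groups of agent~1 and those of agent~2 cover the same items and have the same total target. So the two excesses agree at this point, and by~(\ref{eq:excess}) both are zero. Suppose that the claim holds up to $y^w_{2j}$, where $j<d$. Then both excesses are still zero after the first $j$ groups of $w$. The next group of agent~1 is $\{y^w_{2j},y^w_{2j+1}\}$, and her excess cannot become negative, so $\pi(y^w_{2j+1})=1$. The next group of agent~2 is $\{y^w_{2j+1},y^w_{2j+2}\}$, and her excess cannot become positive, so $\pi(y^w_{2j+2})=2$. The claim follows.

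Let $W=\{w\in V\mid\pi(y^w_0)=1\}$. Every group of agent~3 meets its target exactly. Her first group gives $|W|=k$. The group of any edge contains an item $y^w_{2j}$ that goes to agent~1, and by the claim the endpoint $w$ belongs to $W$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
Choose $M=(4n^2h)^{\lceil1/\varepsilon\rceil}$. The profile can be built in polynomial time, and $m^\varepsilon\geq4n^2h$. If $G$ has a vertex cover of size at most $k$, then~(i) holds by Lemma~\ref{lem:yes}. Otherwise, by Lemma~\ref{lem:no}, every firm allocation has size less than $4n^2h$, so~(ii) holds.
\qed
\end{proof}

\subsection{A Tight Bound}

The quantity $4n^2h$ is linear in the size of $G$, and this leads to a tight result. The ETH states that for some $\eta>0$, \textsc{3-Sat} with $\nu$ variables cannot be solved in $O(2^{\eta\nu})$ time. By the Sparsification Lemma~\cite{IPZ} and the standard reduction, it implies that for some $\eta'>0$, \textsc{Vertex Cover} cannot be solved in $O(2^{\eta'(|V|+|E|)})$ time.

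\begin{theorem}
\label{thm:log}
Fix $n\geq3$, and consider profiles with $n$ agents that have a complete envy-free allocation.
\begin{itemize}
\item[(a)] An envy-free allocation of size at least $\log_2m$ can be found in polynomial time.
\item[(b)] Let $f(m)\to\infty$. Unless the ETH fails, no polynomial-time algorithm finds a firm allocation of size at least $f(m)\log_2m$ on all sufficiently large such profiles.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take a complete envy-free allocation; its bundles have $m/n$ items each. Let $t=\min\{\lceil\log_2m\rceil,m/n\}$, and let every agent keep only her $t$ best items. On a prefix $P$ of $L^i$, the count of agent $i$ becomes $\min\{t,v_i(P)\}$, and that of any agent $j$ becomes at most $\min\{t,v_j(P)\}$. So the result is envy-free, and its size is $nt\geq\log_2m$. By proportionality, the items kept by agent $i$ are among the first $nt$ items of $L^i$. It therefore suffices to try $2^{n^2t}\leq(2m)^{n^2}$ tuples of bundles.

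(b) Suppose that such an algorithm exists. For a constant $\gamma>0$, build the profile for $(G,k)$ with $M=2^{\lceil\gamma h\rceil}$, and run the algorithm up to its time bound. Accept if it returns a firm allocation of size at least $4n^2h$, which can be checked in time polynomial in $m$. By Lemma~\ref{lem:no}, we accept only yes-instances. For large $h$ we accept all of them, by Lemma~\ref{lem:yes} and because $f(m)\log_2m\geq f(m)\gamma h\geq4n^2h$. By~(\ref{eq:size}), the running time is $2^{c\gamma h}h^{O(1)}$ for a constant $c$ independent of $\gamma$. For small $\gamma$ this contradicts the ETH.
\qed
\end{proof}

\section{Proportionality}
\label{sec:prop}

To complete the classification, we give an algorithm for proportionality with any fixed number of agents. It builds on two ideas that Dorn et al.\ use for three agents. Violations of Hall's condition have small boundaries~\cite[Lemma~3]{DHS}, and suitably chosen deleted items can be put back $n$ at a time~\cite[Lemma~4]{DHS}.

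\subsection{The Structure of a Largest Solution}

Call a set $S\subseteq I$ \emph{feasible} if there is a proportional allocation $\pi:S\to N$. The first part of the next lemma restates the matching characterization of~\cite{AGMW,DHS}.

\begin{lemma}
\label{lem:hall}
A set $S$ is feasible if and only if every cut $\cC=(P_1,\dots,P_n)$ satisfies
\begin{equation}
\label{eq:hall}
 |S\cap\out(\cC)|\geq\sum_{i\in N}\bigl\lceil |S\cap P_i|/n\bigr\rceil .
\end{equation}
Moreover, (\ref{eq:hall}) holds whenever $|S\cap\delta(\cC)|\geq n^2$.
\end{lemma}

\begin{proof}
The condition is necessary because the bundles are disjoint. Conversely, suppose that it holds. The cut $(I,\dots,I)$ shows that $n$ divides $|S|$. Create slots $(i,r)$ for $i\in N$ and $1\leq r\leq|S|/n$, and join $(i,r)$ to the first $n(r-1)+1$ items of $S$ in $L^i$. Take a set of slots, and let $r_i$ be the largest index of agent $i$ in it, or $0$ if there is none. The set has at most $\sum_i r_i$ members. Its neighborhood is $S\cap\out(\cC)$ for a cut with $\lceil|S\cap P_i|/n\rceil=r_i$. By Hall's theorem there is a perfect matching. A prefix of $L^i$ with $t$ items of $S$ contains the items matched to the first $\lceil t/n\rceil$ slots of $i$, so the matching defines a proportional allocation.

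For the last claim, note that each boundary item is missing from some $P_i$. Hence the right-hand side of~(\ref{eq:hall}) is at most $n+|S\cap\out(\cC)|-|S\cap\delta(\cC)|/n$.
\qed
\end{proof}

Put $K=n^3+n^2$. The \emph{interior} of two cuts $\cC\leq\cC'$ is the set $\inn(\cC')\setminus\out(\cC)$.

\begin{lemma}
\label{lem:structure}
Let $S$ be a largest feasible set. There is an increasing sequence of cuts from $(\emptyset,\dots,\emptyset)$ to $(I,\dots,I)$ with the following properties.
\begin{itemize}
\item[(a)] The boundary of each cut contains at most $K$ items of $S$.
\item[(b)] The interior of any two consecutive cuts contains at most one item of $S$, or fewer than $n$ items outside $S$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\leq t\leq|S|$, let $\cD_t$ be the cut formed by the shortest prefixes that contain $t$ items of $S$. For $t>|S|$, let $\cD_t=(I,\dots,I)$. Call a cut $\cC$ \emph{thin} if $|S\cap\delta(\cC)|<n^2$.

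Let $\cC$ be thin and $t=|S\cap\inn(\cC)|$. Each prefix of $\cC$ contains at least $t$ and fewer than $t+n^2$ items of $S$, so $\cD_t\leq\cC\leq\cD_{t+n^2}$. We \emph{mark} the integers $t,\dots,t+n^2$. For each of these integers $t'$, every prefix of $\cD_{t'}$ differs from the corresponding prefix of $\cC$ in at most $n^2$ items of $S$. Hence $|S\cap\delta(\cD_{t'})|\leq K$.

Do this for all thin cuts, and list the cuts $\cD_t$ with $t$ marked, omitting repetitions. The sequence satisfies~(a). It has the required endpoints, since $(\emptyset,\dots,\emptyset)$ and $(I,\dots,I)$ are thin.

For~(b), let $t<t'$ be consecutive marked integers. If $t'=t+1$, then the interior of $\cD_t$ and $\cD_{t'}$ contains at most one item of $S$. Otherwise $t+1$ is not marked, so every thin cut $\cC$ satisfies $\cC\leq\cD_t$ or $\cD_{t'}\leq\cC$. Suppose that the interior contains $n$ items outside $S$, and add them to $S$. For $\cC\leq\cD_t$, neither side of~(\ref{eq:hall}) changes. For $\cD_{t'}\leq\cC$, both sides increase by $n$. Every other cut still has at least $n^2$ items of the set in its boundary. By Lemma~\ref{lem:hall} the larger set is feasible, a contradiction.
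\qed
\end{proof}

\subsection{The Algorithm and the Dichotomy}

\begin{theorem}
\label{thm:prop}
A largest proportional allocation can be found in $m^{O(n^3)}$ time, where $m\geq n$.
\end{theorem}

\begin{proof}
A \emph{state} is a triple $(\cC,\rho,z)$, where $\cC$ is a cut, $\rho$ is an allocation of at most $K$ items of $\delta(\cC)$, and $z\in\{0,\dots,m\}^n$. The other items of $\delta(\cC)$ count as deleted, and $z$ stands for the view of $\inn(\cC)$. There are $m^{O(n^3)}$ states.

Let $\cC\leq\cC'$ be distinct cuts. The set $U=\out(\cC')\setminus\inn(\cC)$ is the disjoint union of $\delta(\cC)\cup\delta(\cC')$ and the interior. We draw an arc from $(\cC,\rho,z)$ to $(\cC',\rho',z')$ if there is an allocation $\tau:T\to N$ with $T\subseteq U$ such that:
\begin{enumerate}
\item $\tau$ agrees with $\rho$ on $\delta(\cC)$ and with $\rho'$ on $\delta(\cC')$, also as to which items are deleted;
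\item $\tau$ allocates at most one item of the interior, or deletes fewer than $n$ of them;
\item $z'_i=z_i+|\tau^{-1}(i)\cap\inn(\cC')|$ for every agent $i$;
\item $n\,(z_i+|\tau^{-1}(i)\cap P|)\geq\sum_jz_j+|T\cap P|$ for every agent $i$ and every prefix $P$ of $L^i$ with $P_i\subseteq P\subseteq P'_i$.
\end{enumerate}
Conditions~1 and~2 leave $m^{O(n)}$ choices for $T$. Once $T$ is fixed, condition~3 prescribes how many interior items each agent receives, and condition~4 gives lower bounds on how many of them lie in her prefixes. As in Lemma~\ref{lem:hall}, this is a perfect matching problem between items and slots. So each arc can be tested in $m^{O(n)}$ time.

Consider a path from the state with the empty cut and $z=0$ to a state with the cut $(I,\dots,I)$. Each item belongs to the sets $U$ of a non-empty run of consecutive arcs. If it belongs to the sets of two adjacent arcs, then it lies in the boundary of their common cut. By condition~1, the maps $\tau$ therefore combine into one allocation. By condition~3, $z$ is the view of $\inn(\cC)$ at every state on the path. By condition~4, the allocation is proportional. Its size is $\sum_jz_j$ at the last state.

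Conversely, by Lemma~\ref{lem:structure}, a largest proportional allocation yields such a path. So it suffices to find a reachable last state with the largest sum $\sum_jz_j$.
\qed
\end{proof}

If $m<n$, only the empty allocation is proportional. We can now state the classification.

\begin{theorem}
\label{thm:dichotomy}
Fix $n\geq2$ and a symmetric averaging criterion $\Lambda$ for $n$ agents. If $\Lambda$ is proportionality, then a largest $\Lambda$-fair allocation can be found in polynomial time. Otherwise it is $\mathsf{NP}$-hard to decide whether a complete $\Lambda$-fair allocation exists, and, for every $0<\varepsilon<1$, to approximate the largest size of a $\Lambda$-fair allocation within a factor of $m^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:prop}. If $\Lambda$ is not proportionality, then $n\geq3$. By Lemma~\ref{lem:sandwich}, the largest size of a $\Lambda$-fair allocation is $m$ in case~(i) of Theorem~\ref{thm:gap}, and less than $m^\varepsilon$ in case~(ii).
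\qed
\end{proof}

\section{Conclusion}

For a fixed number of agents with strict rankings, the tractability of item deletion is special to proportionality. Every stronger symmetric averaging criterion, however close to proportionality, is as hard to approximate as envy-freeness. The reduction uses only one consequence of these criteria: an agent who gets exactly her share of a prefix envies nobody on that prefix.

Our proof assumes this property for all agents. What happens if only some agents demand more than proportionality? The classification also leaves out criteria that are not symmetric, such as comparisons with one's neighbors in a social network, and criteria that are not convex, such as the requirement that no agent envies all the others. It would be interesting to know whether some of these are $\mathsf{NP}$-hard but admit a constant-factor approximation.

\begin{thebibliography}{11}

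\bibitem{AGMW}
H.~Aziz, S.~Gaspers, S.~Mackenzie, and T.~Walsh.
Fair assignment of indivisible objects under ordinal preferences.
\emph{Artificial Intelligence}, 227:71--92, 2015.

\bibitem{ASW16}
H.~Aziz, I.~Schlotter, and T.~Walsh.
Control of fair division.
In \emph{Proceedings of IJCAI 2016}, pages 67--73, 2016.

\bibitem{ASW24}
H.~Aziz, I.~Schlotter, and T.~Walsh.
Computational complexity of necessary envy-freeness.
\emph{Mathematical Social Sciences}, 127:86--98, 2024.

\bibitem{ASSW}
H.~Aziz, W.~Suksompong, Z.~Sun, and T.~Walsh.
Fairness concepts for indivisible items with externalities.
arXiv:2110.09066, 2021.

\bibitem{BEL}
S.~Bouveret, U.~Endriss, and J.~Lang.
Fair division under ordinal preferences: Computing envy-free allocations of indivisible goods.
In \emph{Proceedings of ECAI 2010}, pages 387--392, 2010.

\bibitem{BKK}
S.~J. Brams, D.~M. Kilgour, and C.~Klamler.
Two-person fair division of indivisible items: An efficient, envy-free algorithm.
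\emph{Notices of the AMS}, 61(2):130--141, 2014.

\bibitem{BKLS}
R.~Bredereck, A.~Kaczmarczyk, J.~Luo, and B.~Sun.
Computing efficient envy-free partial allocations of indivisible goods.
In \emph{Workshop on Computational Social Choice (COMSOC)}, 2025.

\bibitem{Cheze}
G.~Ch\`eze.
Between proportionnality and envy-freeness: $k$-proportionality.
arXiv:2509.12903, 2025.

\bibitem{DHS}
B.~Dorn, R.~de~Haan, and I.~Schlotter.
Obtaining a proportional allocation by deleting items.
\emph{Algorithmica}, 83(5):1559--1603, 2021.
Lemma numbers refer to arXiv:1705.11060.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{MP}
A.~Mehra and A.~Psomas.
On hierarchies of fairness notions in cake cutting: From proportionality to super envy-freeness.
arXiv:2506.12950, 2025.

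\end{thebibliography}

\end{document}
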